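# Optimal Gradient and Linear-Oracle Complexity for Projection-Free DC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of bringing the DC gap of a difference $f-g$ of convex functions below $\epsilon$, over a set accessed by linear minimization. The DC-FW method of Maskan, Hou, Sra and Yurtsever uses $O(\epsilon^{-2})$ gradients of $f$ and linear minimizations, or $O(\epsilon^{-3/2})$ when both $f$ and the set are strongly convex. We give a method whose inner iterations are paid for by the decrease of the objective. If either component is strongly convex, it needs $O(\epsilon^{-1})$ gradients, together with $O(\epsilon^{-5/4})$ linear minimizations on strongly convex sets and $O(\epsilon^{-(2q+1)/(q+2)})$ on $q$-uniformly convex sets. Without strong convexity it needs $O(\epsilon^{-3/2})$ gradients. We prove that all these exponents are optimal in high dimension, even for randomized algorithms. For smooth nonconvex minimization, our upper and lower bounds agree up to absolute constants.

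## 1 Introduction

We consider the difference-of-convex (DC) problem

$$\min_{x\in\mathcal D}\ \phi(x):=f(x)-g(x).\tag{1}$$

The set $\mathcal D$ is convex and compact, with Euclidean diameter at most $D$. The function $f$ is $L$-smooth and $\mu_f$-strongly convex on $\mathcal D$. The function $g$ is subdifferentiable and $\mu_g$-strongly convex there. Both moduli may be zero. We are given $x_0\in\mathcal D$ with $\phi(x_0)-\min_{\mathcal D}\phi\le\Delta$, first-order oracles for $f$ and $g$, and a linear minimization oracle (LMO) for $\mathcal D$.

Maskan et al. (2025) solve (1) by running Frank-Wolfe (FW) inside the DC Algorithm (DCA). Their Corollary 4 reaches DC gap $\epsilon$ with $O(\epsilon^{-1})$ subgradients of $g$ and $O(\epsilon^{-2})$ calls to each of the other two oracles. Their Corollary 6 lowers the latter count to $O(\epsilon^{-3/2})$ when $f$ and $\mathcal D$ are strongly convex.

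Substituting a faster convex solver for FW improves these bounds. However, this charges every subproblem its worst-case cost, gains nothing from the curvature of $g$, and says nothing about optimality. We address all three points.

### 1.1 Summary of Contributions

1. We give an amortized version of DC-FW (Theorem 4). Its cost depends on the sum $\mu_f+\mu_g$, so the subproblems need not be strongly convex. Its bounds contain no logarithmic factors.
2. We prove a lower bound for each of the three oracles (Theorem 5). Each holds for randomized algorithms, however large the budgets for the other two oracles are.
3. We determine the complexity of smooth nonconvex minimization under both decompositions studied by Maskan et al., and for the projected gradient mapping (Corollary 8).

The table shows the dependence on $\epsilon$. Its last two rows concern strongly convex sets.

| Oracle | Strongly convex component | Maskan et al. | DCA with the solvers of Section 2.2 | This paper |
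|---|---|---|---|---|
| $\nabla f$ | neither | $O(\epsilon^{-2})$ | $O(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-3/2})$ |
| $\nabla f$ | $g$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-1})$ |
| LMO | $f$ | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-5/4})$ | $\Theta(\epsilon^{-5/4})$ |
| LMO | $g$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-5/4})$ |

## 2 Related Work

### 2.1 DC Algorithm

It is classical that the descent of DCA is governed by $\mu_f+\mu_g$ (Pham Dinh and Le Thi, 1997). For its iteration complexity, see Yurtsever and Sra (2022) and Gratton and Toint (2026). Maskan et al. (2025) and Pokutta (2025) stop the inner FW loop adaptively, which helps in practice but leaves the stated exponents unchanged. Our stopping test is designed so that a long inner loop certifies a long step.

### 2.2 Projection-free Methods

For smooth convex minimization, FW needs $O(\epsilon^{-1})$ iterations (Jaggi, 2013). Conditional gradient sliding keeps this LMO count and uses $O(\epsilon^{-1/2})$ gradients (Lan and Zhou, 2016). Qu et al. (2018) treat its nonconvex version.

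On strongly convex sets, $O(\epsilon^{-1/2})$ LMO calls suffice for strongly convex objectives (Garber and Hazan, 2015). Gauge FW attains this order for convex objectives when the squared gauge of the set is strongly convex (Wang et al., 2024).

The closest results to ours are those of Grimmer and Liu (2026) and Pokutta (2026). They show that projection onto a strongly convex set takes $\Theta(\epsilon^{-1/4})$ LMO calls. Pokutta also covers general strongly convex objectives, combines these projections with sliding, and obtains the exponent $(q-1)/(q+2)$ for uniformly convex sets. Their lower bounds concern a single convex problem. They leave open whether the $1/\epsilon$ subproblems of DCA can share work.

### 2.3 Lower Bound Techniques

We use the random rotations of Woodworth and Srebro (2016) and Carmon et al. (2020), and the flattened quadratic chain of the former. Nesting convex chains in a nonconvex chain appears in Li et al. (2021) and Li and Pan (2026). Our hard set uses the sparsity obstruction of Jaggi (2013) and, like that of Grimmer and Liu (2026), increasing weights that release one direction per call. Our construction differs in that each block is switched off after use. This lets $1/\epsilon$ hard blocks fit in a set of fixed diameter and curvature.

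## 3 Amortized Frank-Wolfe for DC Functions

We keep the stationarity measure of Maskan et al.

**Definition 1.** For $x\in\mathcal D$,

$$\operatorname{gap}_{\rm DC}(x)=\max_{y\in\mathcal D}\min_{u\in\partial g(x)}\{f(x)-f(y)-\langle u,x-y\rangle\}.$$

If $u\in\partial g(x)$ and $F=f-\langle u,\cdot\rangle$, then $\operatorname{gap}_{\rm DC}(x)\le F(x)-\min_{\mathcal D}F$. Equality holds when $g$ is differentiable and $u=\nabla g(x)$.

**Definition 2.** Let $\alpha\ge0$ and $q\ge2$. The set $\mathcal D$ is *$(\alpha,q)$-uniformly convex* if, for all $x,y\in\mathcal D$ and $\eta\in[0,1]$, it contains the ball of radius $\eta(1-\eta)\frac\alpha2\|x-y\|^q$ around $x+\eta(y-x)$.

The case $q=2$ is strong convexity, and $\alpha=0$ allows every convex set. If $s$ minimizes $\langle p,\cdot\rangle$ over $\mathcal D$, letting $\eta\to0$ gives

$$\langle p,s'-s\rangle\ge\tfrac\alpha2\|p\|\|s'-s\|^q\qquad(s'\in\mathcal D).\tag{2}$$

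Applying (2) to a diametral pair shows that we may assume $\alpha D^{q-1}\le2$. We also assume $\epsilon\le\min\{\Delta,LD^2\}$. Define

$$\mu=\mu_f+\mu_g+\frac{\epsilon}{D^2},\qquad m=\Big\lceil\sqrt{L/\mu}\Big\rceil,\qquad P(\zeta)=\min\Big\{\frac{D^2}{\zeta},\ (\alpha^2\zeta^{q-1})^{-\frac1{q+2}}\Big\}.$$

The function $P$ is decreasing and satisfies

$$P(\zeta/\lambda)\le\lambda P(\zeta)\quad(\lambda\ge1),\qquad P(\zeta)\ge\tfrac12(D^2/\zeta)^{1/4}\quad(\zeta\le D^2).\tag{3}$$

The inner solver is accelerated dual averaging (Nesterov, 2005; Tseng, 2008). It takes a convex differentiable function $F$, a compact convex set $C$, a point $x\in C$ and a tolerance $\delta\ge0$. Set $y_0=v_0=x$, $A_k=k(k+1)/2$ and $\Psi_0=2L\|\cdot-x\|^2$. For $k\ge1$, compute

$$\begin{aligned}
w_k&=(A_{k-1}y_{k-1}+kv_{k-1})/A_k,\\
\Psi_k&=\Psi_{k-1}+k\,l_k,\qquad l_k=F(w_k)+\langle\nabla F(w_k),\cdot-w_k\rangle,\\
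v_k&\in C\ \text{ with }\ \Psi_k(v_k)\le\min\nolimits_C\Psi_k+\delta,\\
y_k&=(A_{k-1}y_{k-1}+kv_k)/A_k.
\end{aligned}\tag{4}$$

**Lemma 1.** Suppose that $F(y)\le F(w)+\langle\nabla F(w),y-w\rangle+\frac L2\|y-w\|^2+\delta'$ on $C$, with $\delta'\ge0$. Then

$$A_kF(y_k)\le\min\nolimits_C\Psi_k+2k\delta+kA_k\delta'.$$

Computing $v_k$ is an approximate projection.

**Lemma 2.** For any $p$ and $\zeta>0$, a point of $\mathcal D$ minimizing $\frac12\|\cdot-p\|^2$ to accuracy $\zeta$ can be found with $O(1+P(\zeta))$ LMO calls. The implied constant is absolute.

The exponents in Lemma 2 are due to Grimmer and Liu (2026) and Pokutta (2026). We include a short proof, using Pokutta's idea of accelerating the dual, because we need a constant independent of $q$, $\alpha$ and $D$.

The next lemma says that moving halfway toward a better point collects the curvature of both components.

**Lemma 3.** Let $x,z\in\mathcal D$, $u\in\partial g(x)$ and $F=f-\langle u,\cdot\rangle$. If $F(x)-F(z)\ge\epsilon/2$, then

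$$\phi(x)-\phi\Big(\frac{x+z}2\Big)\ge\frac\epsilon8+\frac\mu8\|z-x\|^2.$$

Our algorithm uses an acceptance threshold that *increases* during the inner loop. A point accepted late must then be far from $x_t$, since a nearby point of that quality would have made the previous test succeed.

> **Algorithm 1 (Amortized DC-FW).** Set $N=\lceil512m\Delta/\epsilon\rceil$. For $t=0,1,\dots$:
>
> 1. Obtain $u_t\in\partial g(x_t)$ and set $F_t=f-\langle u_t,\cdot\rangle$.
> 2. Run (4) on $F_t$ over $\mathcal D$, from $x_t$, with $\delta=m\epsilon/32$. Compute $v_k$ by Lemma 2.
> 3. At $k=m,2m,4m,\dots$, test whether $F_t(x_t)-F_t(y_k)\ge\big(1-\frac m{2k}\big)\epsilon$.
> 4. At the first success, set $x_{t+1}=(x_t+y_k)/2$ and go to the next $t$.
>
> After $N$ inner steps in total, and any test due at the last one, return the current outer iterate.

**Theorem 4.** Algorithm 1 returns $\hat x\in\mathcal D$ with $\operatorname{gap}_{\rm DC}(\hat x)\le\epsilon$. Its numbers of calls to the three oracles satisfy, with absolute constants,

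$$N_g=O\Big(\frac\Delta\epsilon\Big),\qquad N_f=O\Big(\frac{m\Delta}\epsilon\Big),\qquad N_{\rm LMO}=O\Big(\frac{m\Delta}\epsilon\,P\Big(\frac{m\epsilon}L\Big)\Big).$$

In particular, $N_f=O(\Delta\sqrt{LD^2}\,\epsilon^{-3/2})$ and $N_{\rm LMO}=O(\Delta LD^2\epsilon^{-2})$ always hold.

### Matching Lower Bounds

An *algorithm with budgets* $(N_g,N_f,N_{\rm LMO})$ is any randomized procedure that knows the problem parameters and makes at most these numbers of calls. It may query the LMO in any nonzero direction. It may query values and gradients anywhere in a ball around $x_0$, including at infeasible points. The budgets and the radius are arbitrary finite numbers independent of the dimension. The output need not be a combination of LMO answers.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $0<\alpha D^{q-1}\le2$, $\Delta\le LD^2$, $\epsilon\le c\Delta$, $\mu_f\le L$ and $\mu_g\le L/2$. Suppose that, on every instance with these parameters and in every dimension, an algorithm returns a feasible point of DC gap at most $\epsilon$ with probability at least $1/2$. Then

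$$N_g\ge c\,\frac\Delta\epsilon,\qquad N_{\rm LMO}\ge c\,\frac\Delta\epsilon\,P\Big(\frac\epsilon L\Big).$$

If moreover $\mu\le cL$, then $N_f\ge c\,m\Delta/\epsilon$, even when $\mathcal D$ is a known ball.

**Corollary 6.** Fix the parameters as in Theorem 5, with $\mu_f+\mu_g>0$. As $\epsilon\to0$, the optimal number of first-order calls is $\Theta(\epsilon^{-1})$ and the optimal number of LMO calls is

$$\Theta\big(\epsilon^{-(2q+1)/(q+2)}\big).$$

This is $\Theta(\epsilon^{-5/4})$ on strongly convex sets. Algorithm 1 attains both orders simultaneously.

This follows from Theorems 4 and 5, because $m$ stays bounded.

**Remark 7 (Comparison with Maskan et al., 2025).** Theorem 4 retains all their oracle bounds and extends the benefit of a curved domain to problems in which only $g$ is strongly convex. It also identifies a point with small gap, whereas their bound concerns the best iterate. In return, Algorithm 1 uses values of $f$ and bounds on the problem parameters.

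## 4 Special Cases for Smooth Optimization

Let $\phi$ be $L$-smooth. Maskan et al. consider two decompositions.

- **Conditional gradient sliding:** $f=\frac L2\|\cdot\|^2$ and $g=f-\phi$. Here $m=1$.
- **Proximal point Frank-Wolfe:** $g=\frac L2\|\cdot\|^2$ and $f=\phi+g$. Here $f$ is $2L$-smooth and need not be strongly convex, but $\mu_g=L$ gives $m\le2$.

By strong convexity of its subproblem, the DC gap of the first decomposition dominates

$$\operatorname{gap}_{\rm PGM}(x)=\tfrac L2\big\|x-\operatorname{proj}_{\mathcal D}(x-\nabla\phi(x)/L)\big\|^2.$$

**Corollary 8.** Let $0<\alpha D^{q-1}\le2$, $\Delta\le LD^2$ and $\epsilon\le c\Delta$. For either DC gap, and for $\operatorname{gap}_{\rm PGM}$, reaching accuracy $\epsilon$ takes $\Theta(\Delta/\epsilon)$ evaluations of $(\phi,\nabla\phi)$ and

$$\Theta\left(\frac\Delta\epsilon\min\left\{\frac{LD^2}\epsilon,\ \alpha^{-\frac2{q+2}}\Big(\frac L\epsilon\Big)^{\frac{q-1}{q+2}}\right\}\right)$$

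LMO calls. The constants are absolute, and Algorithm 1 attains both bounds.

On strongly convex sets, this replaces the LMO exponents $3/2$ and $2$ in Theorems 9 and 12 of Maskan et al. by $5/4$. Theorem 4 also lowers the gradient exponent in their Theorem 12 from $2$ to $1$ on every domain.

## 5 Special Cases for Nonsmooth Optimization

Let $\phi=p-h$, with $p$ being $\omega$-smooth and $h$ convex. The proximal subgradient decomposition $f=p+\frac\omega2\|\cdot\|^2$, $g=h+\frac\omega2\|\cdot\|^2$ has $m\le2$. Theorem 4 therefore reduces the number of gradients of $p$ from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$. On strongly convex sets, it reduces the LMO count from $O(\epsilon^{-2})$ to $O(\epsilon^{-5/4})$.

## 6 Conclusions

Curvature in either component pays for the inner iterations of DCA. In the range of Theorem 5, the resulting gradient and subgradient counts are optimal up to absolute constants, and the LMO count is optimal up to a factor $O(m^{3/(q+2)})$.

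We do not determine the LMO exponent on curved sets when $\mu_f=\mu_g=0$. For $q=2$, our upper bound is then $O(\epsilon^{-13/8})$, and Gauge FW is the better inner solver. Our lower bounds also require high dimension.

## Appendix A. Proofs and Technical Details

Auxiliary symbols are local to each subsection.

### A.1 Proof of Lemma 1

Write $\Psi_k^*=\min_C\Psi_k$. We have $y_k-w_k=k(v_k-v_{k-1})/A_k$, $k^2\le2A_k$ and $l_k\le F$. Hence

$$A_kF(y_k)\le A_{k-1}F(y_{k-1})+k\,l_k(v_k)+L\|v_k-v_{k-1}\|^2+A_k\delta'.$$

Let $v^*$ minimize the $4L$-strongly convex function $\Psi_{k-1}$ on $C$. Then

$$L\|v_k-v_{k-1}\|^2\le2L\|v_k-v^*\|^2+2L\|v_{k-1}-v^*\|^2\le\Psi_{k-1}(v_k)-\Psi_{k-1}^*+\delta.$$

So $A_kF(y_k)-\Psi_k^*$ increases by at most $2\delta+A_k\delta'$ at step $k$. It is zero at $k=0$. ∎

### A.2 Proof of Lemma 2

Translate so that $p=0$. Put $h=\frac12\|\cdot\|^2$ and $h^*=\min_{\mathcal D}h$. After $k\ge1$ steps, FW has error at most $2D^2/(k+2)$ on a convex $1$-smooth function (Jaggi, 2013, Theorem 1). This gives the first term of $P$, and also error at most $D^2$ after one call.

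Now let $\alpha>0$. Suppose $x\in\mathcal D$ has error $E=h(x)-h^*\le B$, for a known $B\le D^2$. We reduce the bound to $\frac{31}{32}B$ with

$$k=\big\lceil64(\alpha^2B^{q-1})^{-1/(q+2)}\big\rceil$$

calls. Note that $k\ge32$ by (3). Let $\gamma=\|x\|$. If $\gamma^2\le B$, then $E\le B/2$ already. Assume $\gamma^2>B$.

Let $C$ be the ball of radius $\gamma/2$ around $x$. For $y\in C$, let $s(y)$ be the LMO answer, which is unique by (2). Define

$$H(y)=\tfrac12\|y\|^2-\langle y,s(y)\rangle.$$

This function is convex, $\nabla H(y)=y-s(y)$, and $H\ge-h^*$. For $y,y'\in C$, put $r=\|s(y)-s(y')\|$. By (2) and Young's inequality,

$$\begin{aligned}
H(y')-H(y)-\langle\nabla H(y),y'-y\rangle&=\tfrac12\|y'-y\|^2+\langle y',s(y)-s(y')\rangle\\
&\le\Big(\frac12+\frac{k^2}{32}\Big)\|y'-y\|^2+\frac{8r^2}{k^2}-\frac{\alpha\gamma}4r^q.
\end{aligned}$$

If $r^2\le kB/64$, the last two terms total at most $B/(8k)$. Otherwise the choice of $k$ gives $\alpha\gamma k^2r^{q-2}\ge64^2$, and their total is negative. So Lemma 1 applies to $H$ with $L=k^2/8$ and $\delta'=B/(8k)$.

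Run $k$ steps of (4) from $x$ with $\delta=0$, which is possible because $C$ is a ball. Put $\bar s=A_k^{-1}\sum_ii\,s(w_i)\in\mathcal D$. Since $l_i(y)\le\frac12\|y\|^2-\langle s(w_i),y\rangle$, Lemma 1 gives

$$-h^*\le\tfrac12\|y-x\|^2+\tfrac12\|y\|^2-\langle\bar s,y\rangle+B/8\qquad(y\in C).$$

Let $d=\bar s-x$ and $\eta=\min\{1,\gamma/\|d\|\}$. Taking $y=x+\eta d/2$ yields

$$\langle x,d\rangle\le-E-\tfrac\eta4\|d\|^2+B/8.$$

The feasible point $x+\eta d/4$ therefore satisfies

$$h\big(x+\tfrac\eta4d\big)-h(x)\le-\frac{\eta E}4-\frac{\eta^2\|d\|^2}{32}+\frac B{32}\le-\frac E{16}+\frac B{32}.$$

The last step uses that either $\eta=1$ or $\eta^2\|d\|^2=\gamma^2\ge2E$. The new error is at most $\frac{31}{32}B$.

Repeat until $B\le\zeta$. Since $(q-1)/(q+2)\ge1/4$, the costs are bounded by a geometric series with sum $O((\alpha^2\zeta^{q-1})^{-1/(q+2)})$. ∎

### A.3 Proof of Lemma 3

Let $\bar z=(x+z)/2$. Strong convexity of $g$, and then of $F$, gives

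$$\phi(x)-\phi(\bar z)\ge F(x)-F(\bar z)+\frac{\mu_g}8\|z-x\|^2\ge\frac\epsilon4+\frac{\mu_f+\mu_g}8\|z-x\|^2.$$

Finally, $\epsilon/8\ge\epsilon\|z-x\|^2/(8D^2)$. ∎

### A.4 Proof of Theorem 4

Lemma 1 with $\delta'=0$ gives

$$F_t(y_k)-F_t(z)\le\frac{4L}{k^2}\|z-x_t\|^2+\frac{m\epsilon}{8k}\qquad(z\in\mathcal D).$$

Suppose the test fails at $k$, and let $z\in\mathcal D$ satisfy $F_t(x_t)-F_t(z)\ge(1-\frac m{4k})\epsilon$. Then the left side exceeds $m\epsilon/(4k)$, so $\|z-x_t\|^2>km\epsilon/(32L)$. Since $\mu\ge L/m^2$, Lemma 3 yields

$$\phi(x_t)-\phi\Big(\frac{x_t+z}2\Big)>\frac{2k\,\epsilon}{512m}.\tag{5}$$

Consider an outer iteration completed after $K$ inner steps. It decreases $\phi$ by at least $K\epsilon/(512m)$. For $K=m$, this follows from Lemma 3. For $K>m$, apply (5) with $k=K/2$ and $z=y_K$.

Let $x_t$ be the output, and let $K\ge0$ steps have been spent in its unfinished inner loop. Suppose $F_t(x_t)-F_t(z)>\epsilon$ for some $z\in\mathcal D$. Then

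$$\phi(x_t)-\min\nolimits_{\mathcal D}\phi>\frac{K\epsilon}{512m}.$$

For $K<m$, this follows from Lemma 3. Otherwise, apply (5) at the last failed test, whose index exceeds $K/2$. Adding the decreases gives $\Delta>N\epsilon/(512m)\ge\Delta$, a contradiction. Hence $\operatorname{gap}_{\rm DC}(x_t)\le\epsilon$.

Each completed outer iteration decreases $\phi$ by at least $\epsilon/8$, so $N_g\le1+8\Delta/\epsilon$. The steps and tests call $f$ at most $2N$ times, as $w_1=x_t$. Each $v_k$ is a projection to accuracy $\delta/(4L)=m\epsilon/(128L)\le D^2$. By Lemma 2 and (3), it costs $O(P(m\epsilon/L))$ LMO calls. ∎

### A.5 Proof of Theorem 5

The instances have $T$ stages. In stage $t$, the function $g$ rewards a coordinate $a_t$. Either $f$ or the set couples $a_t$ to a hidden coordinate $b_t$, which takes $n$ calls to find. Once $b_t$ is found, a coordinate $c_t$ records the progress and the next stage begins. Throughout, $\xi=1/100$.

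#### Step 1: The subtracted function

For $v=(a,b,c)\in\mathbb R^{3T}$ and $1\le t\le T$, let

$$\begin{aligned}
\ell_{2t-1}(v)&=\max\{a_t,-1\}+128\sum_{s<t}c_s-2(2t-2),\\
\ell_{2t}(v)&=32b_t+64c_t+128\sum_{s<t}c_s-2(2t-1),\\
G(v)&=\min_{v'}\Big\{\max_j\ell_j(v')+\|v-v'\|^2\Big\}.
\end{aligned}$$

As a Moreau envelope, $G$ is convex and $2$-smooth. Write $\nabla G(v)=(\hat a,\hat b,\hat c)$. This vector is a subgradient of $\max_j\ell_j$ at $v'=(a',b',c')=v-\frac12\nabla G(v)$. So there is a probability vector $\pi$, supported on the indices that are maximal at $v'$, with

$$0\le\hat a_t\le\pi_{2t-1},\qquad\hat b_t=32\pi_{2t},\qquad\hat c_t=64\pi_{2t}+128\sum_{j>2t}\pi_j.$$

Moreover, $\hat a_t=\pi_{2t-1}$ if $a'_t>-1$. In particular, $\sum_t(\hat a_t+\hat b_t)\le32$ and $\|\nabla G\|^2\le32^2+128^2T$. The latter bound implies

$$G(v)-G(0)-\tfrac12\|v\|^2\le10^4T.\tag{6}$$

Call $a_s$ for $s>t$, and $b_s,c_s$ for $s\ge t$, the *$t$-hidden* coordinates. Let $U_t$ be the open set on which they all have absolute value less than $\xi$.

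**Lemma 9.** On $U_t$, the function $G$ does not depend on the $t$-hidden coordinates. Furthermore, no $v\in U_T$ satisfies, for all $t$,

$$-\xi\le a_t\le\hat a_t+\hat b_t+\xi,\qquad\tfrac18\hat a_t-\xi\le b_t\le\hat a_t+\hat b_t+\xi,\qquad c_t\ge\tfrac34\hat c_t-\xi.\tag{7}$$

*Proof.* We have $v'\le v$ coordinatewise. For $v\in U_t$ and $j\ge2t$, it follows that

$$\ell_j(v')-\ell_{2t-1}(v')\le1+32\xi+(j-2t+1)(64\xi-2)<0.$$

Thus $\pi_j=0$ for $j\ge2t$, and the hidden partial derivatives vanish on the convex set $U_t$.

Now suppose $v\in U_T$ satisfies (7). Then $a_t'\ge-\xi-\frac12>-1$, so $\hat a_t=\pi_{2t-1}$ for all $t$. Let $j$ be the least index with $\pi_j>0$. By the first part, $j<2T$.

If $j=2t-1$, put $p=\pi_j$. Then $\hat b_t\le32(1-p)$ and $\hat c_t\ge64(1-p)$. Hence

$$a_t'\le p+32(1-p)+\xi,\qquad b_t'\ge\tfrac p8-16(1-p)-\xi,\qquad c_t'\ge16(1-p)-\xi.$$

Consequently,

$$\ell_{j+1}(v')-\ell_j(v')=32b_t'+64c_t'-a_t'-2\ge3p+480(1-p)-2-97\xi>0.$$

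If $j=2t$, then $\hat a_t=0$ and $\hat c_t\ge64$. Hence $b_t'\le16+\xi$ and $c_t'\ge16-\xi$, so

$$\ell_{j+1}(v')-\ell_j(v')\ge64c_t'-32b_t'-3>0.$$

Both cases contradict the maximality of $\ell_j$ at $v'$. ∎

#### Step 2: Hiding the coordinates

Let $(e_{t,i})_{t\le T,\,i\le3n}$ be a uniformly random orthonormal system in $\mathbb R^d$, ordered lexicographically. Put

$$\mathbf a_t=n^{-1/2}\sum_{i\le n}e_{t,i},\qquad\mathbf b_t=n^{-1/2}\sum_{i>2n}e_{t,i}.$$

The variable $z$ consists of $w,y\in\mathbb R^d$ and, in Step 4, a scalar $\tau$. The starting point has $w=y=0$. For $\lambda\in\{1,n\}$, define $Rz=(a,b,c)$ by

$$a_t=\langle\mathbf a_t,w\rangle,\qquad b_t=\langle\mathbf b_t,w\rangle,\qquad c_t=\lambda\langle\mathbf b_t,y\rangle.$$

Then $\|Rz\|^2\le\|w\|^2+\lambda^2\|y\|^2$. The gradient of $G\circ R$ has blocks

$$u_w=\sum_t(\hat a_t\mathbf a_t+\hat b_t\mathbf b_t),\qquad u_y=\lambda\sum_t\hat c_t\mathbf b_t,$$

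with $\|u_w\|\le32$ and $\|u_y\|\le128\lambda\sqrt T$.

Set $\delta=10^{-6}n^{-2}$. Call a vector *$(t,i)$-blind* if $|\langle e,w\rangle|,|\langle e,y\rangle|\le\delta$ for every $e$ after $e_{t,i}$. LMO directions are normalized to unit length. A $(t,2n)$-blind point satisfies $Rz\in U_t$.

Call an oracle a *chain* if, for $n\le i\le3n$, it agrees on $(t,i)$-blind queries with a truncated oracle that involves only the vectors up to $e_{t,\min\{i+1,3n\}}$.

**Lemma 10.** Suppose $g$ equals $G\circ R$ plus a fixed function. Suppose one of the other two oracles is a chain and the remaining one does not depend on the system $(e_{t,i})$. If an algorithm's budget is below $nT$ for the chain, or below $T-1$ for $g$, then for large $d$ its output is infeasible or $(T,2n)$-blind with probability greater than $1/2$.

*Proof.* We simulate the algorithm with a pointer, initially $(1,n)$, that moves as follows.

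- At $(t,i)$ with $i<2n$, a call to the chain increases $i$ by one. On reaching $(t,2n)$, the pointer jumps to $(t,3n)$.
- At $(t,3n)$, a call to $g$ moves it to $(t+1,n)$.
- All other calls leave it in place.

Reaching $(T,3n)$ takes $nT$ chain calls and $T-1$ calls to $g$. The pointer therefore stays before $(T,2n)$.

Answer chain calls with the truncated oracle. Answer calls to $g$ after setting the $t$-hidden arguments of $G$ to zero, where $t$ is the stage of the updated pointer. Each answer involves only vectors up to the updated pointer. By Lemma 9, it is the true answer whenever the query is blind at the current pointer.

Let $Q$ be the total budget. Let $\Lambda\ge\max\{1,D\}$ bound $\|(w,y)\|$ over all queries. An output outside this bound is infeasible, so we may assume that it bounds the output too.

The event that a given query is made at pointer $(t,i)$, and the query itself on that event, are determined by the random seed and the vectors up to $e_{t,i}$. Given these, each later vector is uniform on the unit sphere of a subspace of dimension at least $d-3nT$. The same holds for the output. By Markov's inequality for squared inner products and a union bound, some query or the output fails to be blind with probability at most

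$$\frac{3nT(Q+1)\Lambda^2}{\delta^2(d-3nT)}.$$

This is below $1/2$ for large $d$. Outside this event, the simulated and true runs coincide. ∎

Steps 3 and 4 each construct a convex pair $(f_0,g_0)$ in which $f_0$ is $1$-strongly convex. We show that its DC gap, written $\operatorname{gap}_0$, exceeds $\xi^2/8$ at every feasible $(T,2n)$-blind point. The actual instance is

$$f=f_0+\tfrac12\|\cdot\|^2,\qquad g=g_0+\tfrac12\|\cdot\|^2.$$

For feasible $z$, let $z^+$ minimize $F=f_0-\langle\nabla g_0(z),\cdot\rangle$ over $\mathcal D$, and write $Rz^+=(a^+,b^+,c^+)$. With $\bar z=(z+z^+)/2$, strong convexity gives

$$\operatorname{gap}_{\rm DC}(z)\ge F(z)-F(\bar z)-\tfrac12\|z-\bar z\|^2\ge\tfrac12\operatorname{gap}_0(z).\tag{8}$$

So feasible blind outputs have DC gap above $\epsilon_0:=\xi^2/16$. By averaging, an algorithm as in Lemma 10 then succeeds with probability below $1/2$ on some fixed instance.

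Rescaling lengths and function values preserves $\Delta/\epsilon$, $LD^2/\epsilon$, $\mu_f/L$, $\mu_g/L$, $\alpha D^{q-1}$ and $P(\epsilon/L)$. We may therefore set $\epsilon=\epsilon_0$ and give $L$ any convenient value.

Let $c_1$ be a small absolute constant, and take the constant $c$ of the theorem small in terms of $c_1$. Set $T=\lfloor c_1\Delta/\epsilon\rfloor$. Then $T\ge2$ and $10^4T\le\Delta$.

#### Step 3: The bound on $N_f$

Let $n=\lfloor c_1\sqrt{L/\mu}\rfloor\ge1$ and $\lambda=n$, and normalize $L=434n^2$. Take $g_0=G\circ R$ and

$$f_0(w,y)=\frac12\|w\|^2+\frac{n^2}2\|y\|^2+54n^2\sum_t\sum_{i<3n}\big(|\langle e_{t,i}-e_{t,i+1},w\rangle|-2\delta\big)_+^2.$$

Let $\mathcal D$ be the ball of diameter $D$ around the starting point $0$.

*Admissibility.* The double sum is convex and $432n^2$-smooth, so $f$ is $L$-smooth. Both $f$ and $g$ are $1$-strongly convex, and $\mu\le434c_1^2\le1$. The ball is $(2/D,2)$-uniformly convex. It is therefore $(\alpha,q)$-uniformly convex, because $\alpha D^{q-1}\le2$. By (6), the initial objective gap is at most $\Delta$.

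Since $n^2\le c_1^2LD^2/\epsilon$ and $T\le c_1LD^2/\epsilon$, a small $c_1$ also ensures

$$D/2\ge32+128\sqrt T/n.\tag{9}$$

*Chain property.* At a $(t,i)$-blind point, each term with both vectors after $e_{t,i}$ has zero value and gradient. Dropping these terms shows that the oracle of $f$ is a chain.

*Gap.* The unconstrained minimizer of $F$ has $y^+=u_y/n^2$. Its block $w^+$ is the image of $u_w$ under a proximal map fixing $0$, so $\|w^+\|\le32$. By (9), this minimizer is feasible and equals $z^+$. In particular, $c^+=\hat c$.

Fix $t$. Put $s=\hat a_t+\hat b_t$ and $w_i=\langle e_{t,i},w^+\rangle$. The minimization separates over stages. Adding a constant to all $w_i$ leaves the double sum unchanged, so their mean equals that of the corresponding coordinates of $u_w$, namely $s/(3\sqrt n)$. Comparing with $w_i\equiv0$ gives

$$54n^2\sum_i(|w_i-w_{i+1}|-2\delta)_+^2\le s^2/2.$$

By Cauchy–Schwarz, $\max_iw_i-\min_iw_i\le s/(6\sqrt n)+6n\delta$. Therefore

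$$a_t^+,\,b_t^+\in[s/6-\xi/2,\ s/2+\xi/2].$$

Finally,

$$\operatorname{gap}_0(z)\ge\tfrac12\|w-w^+\|^2+\tfrac{n^2}2\|y-y^+\|^2\ge\tfrac12\|Rz-Rz^+\|^2.$$

If $\operatorname{gap}_0(z)\le\xi^2/8$, then $Rz$ satisfies (7). By Lemma 9, $z$ is not $(T,2n)$-blind. Lemma 10 now gives $N_f\ge nT\ge c\,m\Delta/\epsilon$.

#### Step 4: The bounds on $N_{\rm LMO}$ and $N_g$

Normalize $L=2$. Let $\lambda=1$ and $n=\lfloor c_1P(\epsilon/L)\rfloor$, which is at least $1$ by (3). For indices $t\le T$ and $n<i\le3n$, define

$$\Theta=\Big\{\theta\ge0:\sum_{t,i}\theta_{t,i}\le33\Big\},\qquad A\theta=\sum_{t,i}\theta_{t,i}(\mathbf a_t+\sqrt n\,e_{t,i}),$$

$$\chi(\theta)=\sum_{t,i}\omega_i\theta_{t,i}+4^q\alpha\|A\theta\|^q,\qquad\omega_i=\frac{10^{-4}\,i}{3n}.$$

With $\rho=D/24$ and $z=(w,y,\tau)$, set

$$J(z,\theta)=\chi(\theta)+\|w-A\theta\|+\frac{\|(w-A\theta,y,\tau)\|^2}{2\rho},$$

$$\mathcal D=\{z:\ J(z,\theta)\le\rho/2\text{ for some }\theta\in\Theta\}.$$

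The starting point is $(0,0,\rho)$, and

$$f_0(z)=\tfrac12\|z\|^2,\qquad g_0(z)=G(Rz)+\tfrac12\tau^2+34\tau.$$

On $\Theta$ we have $\|A\theta\|\le47\sqrt n$ and

$$\partial_{t,i}\chi(\theta)=\omega_i+\beta\Big(\sum_j\theta_{t,j}+n\theta_{t,i}\Big),\qquad\beta=q4^q\alpha\|A\theta\|^{q-2}.\tag{10}$$

Put $c_2=2c_1/\epsilon_0$. Then $T\le c_2D^2$ and, by (3), $n\le c_2\min\{D^2,\alpha^{-2/(q+2)}\}$. Hence $n^2\beta\le(376\sqrt{c_2})^{q+2}$. A small absolute $c_1$ therefore ensures

$$\rho\ge256\sqrt T,\qquad47\sqrt n\le D/4,\qquad n^2\beta\le10^{-7}.\tag{11}$$

*Admissibility.* The function $f$ is $2$-smooth and $2$-strongly convex, and $g$ is $1$-strongly convex. The set $\mathcal D$ is compact and convex. A feasible pair $(z,\theta)$ satisfies $\|(w-A\theta,y,\tau)\|\le\rho$, so (11) bounds the diameter by $D$. Since $\tau\le\rho$ on $\mathcal D$, (6) bounds the initial objective gap by $\Delta$.

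For uniform convexity, take feasible pairs $(z,\theta)$ and $(z',\theta')$. Let $d_1$ be the distance between their vectors $(w-A\theta,y,\tau)$, and let $d_2=\|A\theta-A\theta'\|$. Then $r:=\|z-z'\|\le d_1+d_2$.

Clarkson's inequality states that

$$\big\|\tfrac{x+x'}2\big\|^q+\big\|\tfrac{x-x'}2\big\|^q\le\tfrac12(\|x\|^q+\|x'\|^q).$$

The gap in Jensen's inequality is concave in the weight $\eta$, so for $\|\cdot\|^q$ it is at least $2^{1-q}\eta(1-\eta)\|x-x'\|^q$. At the convex combination of the two pairs we thus have $0\le J\le\rho/2-S$, where

$$S=\eta(1-\eta)\Big(\frac{d_1^2}{2\rho}+2^{q+1}\alpha d_2^q\Big)\ge\tfrac32\eta(1-\eta)\alpha r^q.$$

The inequality is immediate if $d_2\ge r/2$. Otherwise $d_1\ge r/2$, and $d_1^2/(2\rho)\ge3r^2/D\ge\frac32\alpha r^q$.

Moving $z$ by a distance $s\le S/3\le\rho$ raises $J$ by at most $2s+s^2/(2\rho)\le S$. So $\mathcal D$ is $(\alpha,q)$-uniformly convex.

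*Chain property.* Let $p$ be a $(t,i)$-blind unit vector, and let $(z,\theta)$ minimize $\langle p,z\rangle$ over feasible pairs. Since $J(0,0)=0$, Slater's condition provides a multiplier $\nu\ge0$ for the constraint $J\le\rho/2$.

Use $(w-A\theta,y,\tau)$ and $\theta$ as variables. Stationarity in the first group gives $1=\|p\|\le2\nu$. The vector $\theta$ minimizes $\chi(\theta)+\langle p_w,A\theta\rangle/\nu$ over $\Theta$.

By (10), each partial derivative of this function in a stage $s>t$ is at least $10^{-4}/3-4\sqrt n\,\delta>0$. These coordinates of $\theta$ therefore vanish. For $j\ge i+2$, the partial derivative at $(t,j)$ exceeds the one at $(t,i+1)$ by at least

$$\frac{10^{-4}}{3n}-33n\beta-4\sqrt n\,\delta>0.$$

Hence $\theta_{t,j}=0$, since otherwise moving mass to $(t,i+1)$ would lower the value.

The LMO answer is unique by (2). We have shown that it lies in the subset of $\mathcal D$ obtained by forcing these coordinates of $\theta$ to zero, so it is also the unique answer for that subset. The subset involves only vectors up to $e_{t,\min\{i+1,3n\}}$. Thus the LMO is a chain.

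*Gap.* Here $z^+$ is the projection of $u=(u_w,u_y,\tau+34)$ onto $\mathcal D$. We claim that

$$\|z-z^+\|>\xi/2\quad\text{for every feasible }(T,2n)\text{-blind }z.\tag{12}$$

Suppose instead that $\|z-z^+\|\le\xi/2$. There are a feasible pair $(z^+,\theta)$ and a multiplier $\nu\ge0$ such that the pair minimizes $\frac12\|\cdot-u\|^2+\nu J$ over $\mathbb R^{2d+1}\times\Theta$, with complementary slackness. Stationarity in $\tau$ and $y$ gives

$$\nu\tau^+/\rho=34+\tau-\tau^+\in[33,35],\qquad y^+=\frac{u_y}{1+\nu/\rho}.$$

Thus $0<\tau^+\le\rho$ and $\nu\ge33$. Comparing $(w^+,\theta)$ with $(0,0)$ gives

$$\tfrac12\|w^+-u_w\|^2+\nu\chi(\theta)\le\tfrac12\|u_w\|^2\le512.$$

So $\chi(\theta)\le16$ and $\|w^+-u_w\|\le32<\nu$. If $w^+\ne A\theta$, stationarity in $w$ would force $\|w^+-u_w\|\ge\nu$. Hence $w^+=A\theta$.

The constraint is active, so (11) gives

$$(\tau^+)^2\ge\rho^2-32\rho-128^2T\ge\rho^2/4.$$

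It follows that $\nu\le70$. Therefore $\nu/\rho\le1/3$ and $c_t^+\ge\frac34\hat c_t$.

Since $w^+=A\theta$, we have $a_t^+=\sum_i\theta_{t,i}$ and $b_t^+=\sum_{i>2n}\theta_{t,i}$. Also, $\theta$ minimizes $\frac12\|A\theta-u_w\|^2+\nu\chi(\theta)$ over $\Theta$. With $\kappa=1+\nu\beta\in[1,2]$, the partial derivatives of this function are

$$\kappa(a_t^++n\theta_{t,i})-\hat a_t-\hat b_t\mathbf 1_{i>2n}+\nu\omega_i.$$

They are nonpositive wherever $\theta_{t,i}>0$. Hence

$$0\le b_t^+\le a_t^+\le\hat a_t+\hat b_t.$$

In particular $\sum\theta_{t,i}\le32$, so the constraint $\sum\theta_{t,i}\le33$ is inactive. With $E=\hat a_t-\kappa a_t^+$, optimality now reads

$$\kappa n\theta_{t,i}=\big(E+\hat b_t\mathbf 1_{i>2n}-\nu\omega_i\big)_+.$$

Here $0\le\nu\omega_i\le\xi$. Averaging over $i>2n$ gives $E_+\le\kappa b_t^++\xi$. Averaging over $n<i\le2n$ gives $\kappa(a_t^+-b_t^+)\le E_+$. Therefore

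$$\hat a_t=E+\kappa a_t^+\le3\kappa b_t^++2\xi\le6b_t^++2\xi.$$

These bounds and $\|Rz-Rz^+\|\le\xi/2$ imply (7), contradicting Lemma 9. This proves (12).

By (12), $\operatorname{gap}_0(z)\ge\frac12\|z-z^+\|^2>\xi^2/8$ at every feasible $(T,2n)$-blind point. Lemma 10 gives $N_{\rm LMO}\ge nT$ and $N_g\ge T-1$, which completes the proof. ∎

### A.6 Proof of Corollary 8

The upper bounds follow from Theorem 4, (3) and $m\le2$.

For the lower bounds, use the instance of Step 4 with the normalization $L=1$. The estimates (11) remain valid. Since $g_0$ is convex and $2$-smooth, $\phi=\frac12\|\cdot\|^2-g_0$ is $1$-smooth. A first-order call to $\phi$ is equivalent to a call to $g_0$.

Let $z$ be feasible and $(T,2n)$-blind. By (12),

$$\operatorname{gap}_{\rm PGM}(z)=\tfrac12\|z-z^+\|^2>\epsilon_0,$$

and the DC gap of the sliding decomposition is at least as large. The DC gap of the proximal decomposition is

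$$\max_{z'\in\mathcal D}\big\{\phi(z)-\phi(z')-\tfrac12\|z'-z\|^2\big\}\ge\max_{z'\in\mathcal D}\big\{\langle\nabla\phi(z),z-z'\rangle-\|z'-z\|^2\big\}.$$

The right side is the DC gap of the pair $(f,g)$ in Step 4, which exceeds $\epsilon_0$ by (8). For all three measures, Lemma 10 therefore requires $T-1$ first-order calls and $nT$ LMO calls. ∎
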